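\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{Tr}
\def\eps{\varepsilon}
\def\bC{\mathbb{C}}
\def\bE{\mathbb{E}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cF{\mathcal{F}}
\def\cH{\mathcal{H}}
\def\cJ{\mathcal{J}}
\def\cL{\mathcal{L}}
\def\cO{\mathcal{O}}
\def\cP{\mathcal{P}}
\def\cS{\mathcal{S}}
\def\cU{\mathcal{U}}
\def\cW{\mathcal{W}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\op}[2]{|#1\rangle\langle #2|}

\begin{document}

\title{\textbf{Lossy quantum data compression with guaranteed distortion}}
\author{Claude}
\date{Autonomous unpublished manuscript}
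\maketitle

\begin{abstract}
We ask how much entanglement a quantum rate distortion code needs if it must never exceed its distortion level $D$. For every memoryless source of finite rank and the average symbol-wise entanglement fidelity distortion observable, we find in closed form the full trade-off between forward classical communication, forward quantum communication, and shared ebits at zero excess-distortion probability. Without entanglement, it is exactly optimal to send $n-\lfloor nD\rfloor$ of the $n$ source systems and discard the rest, even if classical communication is free. In this sense, classical covering codes have no unassisted quantum counterpart. The converse rests on a bound for the number of linearly independent $k$-local operators whose ranges lie in a given subspace. We also prove a robust form of this bound. It shows that at every rate triple outside the trade-off region, the excess-distortion probability decays at most exponentially in $n$.
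\end{abstract}

\section{Introduction}

A classical lossy compressor can come with a guarantee. For a uniform source and the Hamming distortion measure, covering codes reproduce \emph{every} source string within distortion $D$, at any rate above the rate distortion function. For other memoryless sources on a finite alphabet, the guarantee costs no more than the ordinary rate of the hardest source on that alphabet \cite{Ber71,M74,CK11}.

Quantum rate distortion theory began with Barnum \cite{B00}, who measured distortion by the entanglement fidelity per symbol. Under a constraint on the mean distortion, the optimal rate has a single-letter formula when entanglement is free \cite{DHW13}. When entanglement is limited or absent, the general characterizations are regularized \cite{DHW13,WDHW13,KKL22}. The rate with free classical communication has been evaluated for the isotropic qubit source by Devetak and Berger \cite{DB02}, and for isotropic sources of all dimensions by Fang \cite{F26}.

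Datta, Renes, Renner, and Wilde \cite{DRRW13}, building on the classical work of Kostina and Verd\'u \cite{KV12}, replaced the mean distortion by the probability of an \emph{excess-distortion projector}. This gives a meaning to a guarantee in the quantum setting: the projector should annihilate the output state. They also found a simple code for the isotropic qubit source. The sender teleports each qubit and compresses the list of Bell measurement outcomes with a classical rate distortion code. If that code is a covering code, then the distortion is guaranteed, and the communication rate is still the optimal entanglement-assisted one.

The teleportation method uses one ebit for each source qubit, however large the allowed distortion is. This looks wasteful. At $D=3/4$, for example, the mean distortion constraint can be met with no communication and no entanglement. We therefore ask:
\begin{quote}
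\emph{How much entanglement is needed to guarantee the distortion, and what can be guaranteed with none?}
\end{quote}
To our knowledge, this question has not been considered before. The converse bounds of \cite{DRRW13} cannot answer it because they allow unlimited entanglement, and the rate regions of \cite{WDHW13,KKL22} concern only the mean distortion. We answer it for all finite-rank memoryless sources under the entanglement fidelity distortion observable.

\section{Overview of Results}

Throughout, the source has rank $d\geq2$, distortion is measured by the average symbol-wise entanglement fidelity observable, and $0\leq D<1$. Communication goes from sender to receiver only, and entanglement is counted by the logarithm of the Schmidt rank.

\begin{itemize}
\item Theorem~\ref{thm:region} states that zero excess-distortion probability is achievable with $C$ classical bits, $Q$ qubits, and $E$ ebits per symbol if and only if
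\[
C+2Q\ \geq\ \sup_{z>1}\Big[(1-D)\log z-s\log\Big(1+\frac{z-1}{d^2}\Big)\Big],
\qquad s=\min\Big\{1,\frac{Q+E}{\log d}\Big\}.
\]
The region depends on the source only through its rank. The underlying bounds at blocklength $n$ (Propositions~\ref{prop:converse} and \ref{prop:achieve}) agree up to $O(\log n)$ bits.

\item Without entanglement, the minimum code size is exactly $d^{\,n-\lfloor nD\rfloor}$ for every $n$, whether or not classical communication is free (Corollary~\ref{cor:unassisted}).

\item The converse follows from an inequality for spaces of local operators (Theorem~\ref{thm:dimension}). A special case is the quantum Schwartz--Zippel lemma of Montanaro and Osborne \cite{MO10} with the optimal constant in the exponent (Corollary~\ref{cor:rank}).

\item At rates outside the region, the excess-distortion probability is at least $2^{-cn}$ for some constant $c$ and all large $n$ (Theorem~\ref{thm:exponent}). The region is thus also exactly the set of rates at which faster-than-exponential decay is possible. We do not determine the value of the error exponent outside it.
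\end{itemize}

Sections~\ref{sec:notation} and \ref{sec:codes} set up the problem. Sections~\ref{sec:converse} and \ref{sec:achieve} contain the converse and the codes, and Section~\ref{sec:theorem} combines them. Section~\ref{sec:robust} treats nonzero excess-distortion probability, and Section~\ref{sec:qubit} returns to the isotropic qubit source.

\section{Notation and Definitions}
\label{sec:notation}

Hilbert spaces are finite-dimensional and are denoted by the names of their systems. Logarithms have base two, $h_2$ is the binary entropy, $\mathrm{kl}(\cdot\|\cdot)$ is the binary relative entropy, and $[d]:=\{1,\dots,d\}$. We write $\|\cdot\|_2$ for the Hilbert--Schmidt norm and $\|\cdot\|_\infty$ for the operator norm.

For $s\geq0$ and $m>0$, let
\begin{equation}
G(s,m):=\sup_{z>1}\Big[m\log z-s\log\Big(1+\frac{z-1}{d^2}\Big)\Big]
=\begin{cases}
+\infty, & s<m,\\
s\,\mathrm{kl}(m/s\,\|\,d^{-2}), & m\leq s\leq d^2m,\\
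0, & s\geq d^2m.
\end{cases}
\label{eq:G}
\end{equation}
This is the Chernoff exponent for at least $m$ successes in $s$ trials with success probability $d^{-2}$. It is homogeneous of degree one. On the set $s\geq m$ it is continuous and at most $2s\log d$.

The letters $p,y,z$ always denote numbers larger than one that are related by
\begin{equation}
d^{\,p-1}=1+\frac{z-1}{d^2},\qquad y=1+\frac{z-1}{d}=d^{\,p}-d+1.
\label{eq:pyz}
\end{equation}

\begin{lemma}
\label{lem:numbers}
If $v_1,\dots,v_{d-1}\geq v_d\geq0$, then $\sum_{a<d}v_a^p+y\,v_d^p\leq(v_1+\dots+v_d)^p$.
\end{lemma}

\begin{proof}
The two sides agree when all $v_a$ equal $v_d$. For each $a<d$, the right side increases with $v_a$ at least as fast as the left side.
\end{proof}

Let $A=B=\bC^d$, and let $B'$ be any auxiliary system. We denote by $\cL_n$ the Hilbert space of linear maps $A^n\to B^n\otimes B'$ with the Hilbert--Schmidt inner product. For a vector $X$ in such a space, $|X)(X|$ is the corresponding rank-one operator. Two kinds of subspaces of $\cL_n$ will be important. For an integer $m$ and a subspace $V\subseteq B^n\otimes B'$, define
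\begin{align*}
\cF_m&:=\operatorname{span}\{X_1\otimes\cdots\otimes X_n\otimes\ket{e}_{B'}:\ X_i=I\text{ for at least $m$ indices }i\},\\
\cJ(V)&:=\{X\in\cL_n:\ \operatorname{ran}X\subseteq V\}.
\end{align*}
Thus $\cF_m=\cL_n$ if $m\leq0$, and $\cF_m=\{0\}$ if $m>n$. For trivial $B'$, the space $\cF_{n-k}$ consists of the \emph{$k$-local operators}, that is, sums of terms that each act on at most $k$ systems. We write $\Theta$ for the orthogonal projector of $\cL_n$ onto $\cF_m^\perp$.

More generally, let $\zeta_1,\dots,\zeta_n$ be $d\times d$ matrices with $\|\zeta_i\|_2=1$. Let $\Pi^\zeta$ project onto the span of the products in which $X_i=\zeta_i$ for at least $m$ indices. This is the spectral projector of $\sum_i|\zeta_i)(\zeta_i|$ for the eigenvalues that are at least $m$, so
\begin{equation}
\Pi^\zeta\ \leq\ z^{-m}\bigotimes_{i=1}^n\big(I+(z-1)|\zeta_i)(\zeta_i|\big)\otimes I_{B'}.
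\label{eq:chernoff}
\end{equation}

\section{Quantum Rate Distortion Coding with Guaranteed Distortion}
\label{sec:codes}

\subsection{Codes and Rates}

Let $\rho$ be a full-rank state on $A=\bC^d$, with smallest eigenvalue $\lambda$ and purification $\ket{\varphi}_{RA}$, where $R=\bC^d$.\footnote{A source of rank $d$ on a larger space reduces to this case. On each output system, the receiver can apply a channel whose Kraus operators are the support projector of $\rho$ and maps from the kernel of $\rho$ into its support. These send $\ket{\varphi}$ to itself or to zero. They therefore preserve the range of $I-\overline{\Pi}_{>D}$, and the excess-distortion probability does not increase.} The distortion observable is
\[
\overline{\Delta}:=\frac1n\sum_{i=1}^n\big(I-\op{\varphi}{\varphi}\big)_{R_iB_i}.
\]
As in \cite{DRRW13}, the excess-distortion projector $\overline{\Pi}_{>D}$ is its spectral projector for the eigenvalues above $D$. Whenever codes are discussed, we put
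\[
m:=n-\lfloor nD\rfloor=\lceil n(1-D)\rceil .
\]
The range of $I-\overline{\Pi}_{>D}$ is then spanned by the product vectors having at least $m$ factors $\ket{\varphi}$.

\begin{definition}
In an $(n,K,M,L)$ code, Alice and Bob share a mixture of pure states of Schmidt rank at most $L$. Alice applies an instrument to $A^n$ and her share. She sends Bob its outcome, which takes $K$ values, and its quantum output, which has dimension $M$. Bob applies a channel that produces $B^n$. If $\omega_{R^nB^n}$ is the output for the input $\ket{\varphi}^{\otimes n}$, the excess-distortion probability is $\eps:=\tr\{\overline{\Pi}_{>D}\,\omega\}$. The code \emph{guarantees distortion $D$} if $\eps=0$.

A sequence of codes, one for each $n$, \emph{has rates} $(C,Q,E)$ if the upper limits of $\frac1n\log K$, $\frac1n\log M$, and $\frac1n\log L$ are at most $C$, $Q$, and $E$, respectively.
\end{definition}

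Shared randomness is free under this definition.

\subsection{A Normal Form}

We first express the performance of a code in terms of its Kraus operators.

\begin{lemma}
\label{lem:normal}
Consider an $(n,K,M,L)$ code with excess-distortion probability $\eps$, and let $N:=KM^2$. There are a system $T$ with $\dim T\leq ML$, a full-rank state $\sigma$ on $T$, isometries $U_k:T\to B^n\otimes B'$ for $k\in[N]$, and operators $X_{kj}:A^n\to T$, such that
\begin{equation}
\sum_{k,j}|X_{kj})(X_{kj}|=I
\qquad\text{and}\qquad
\beta:=\sum_{k,j}\big\|\Theta(U_k\sqrt{\sigma}X_{kj})\big\|_2^2\ \leq\ \lambda^{-n}\eps.
\label{eq:normal}
\end{equation}
Here $I$ is the identity on the space of all maps $A^n\to T$.
\end{lemma}

\begin{proof}
Teleporting the quantum message \cite{BBC93} gives an $(n,N,1,ML)$ code with the same output. By linearity, we can replace the shared state by one of its pure components without increasing $\eps$. Write this component as $\sum_a\sqrt{\sigma_a}\ket{a}\ket{a}$, restrict both parties to the supports of its marginals, and call Bob's support $T$.

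Alice's operation is now a measurement, whose $k$th element we write as $\sum_j\op{e_{kj}}{e_{kj}}$. Define $X_{kj}\ket{\psi}:=\sum_a\langle e_{kj}|\psi\otimes a\rangle\ket{a}$. Completeness of the measurement is the first identity in \eqref{eq:normal}. If $U_k$ is an isometric extension of Bob's channel for message $k$, then the code has Kraus operators $U_k\sqrt{\sigma}X_{kj}$, followed by the trace over $B'$.

The map $Y\mapsto(I\otimes Y)\ket{\varphi}^{\otimes n}$ is a linear bijection from $\cL_n$ to $R^n\otimes B^n\otimes B'$. It multiplies norms by at least $\lambda^{n/2}$, and it takes $\cF_m$ onto the range of $(I-\overline{\Pi}_{>D})\otimes I_{B'}$. Comparing the distances to these two subspaces gives
\[
\big\|\overline{\Pi}_{>D}(I\otimes Y)\ket{\varphi}^{\otimes n}\big\|^2\geq\lambda^n\|\Theta Y\|_2^2 .
\]
Summing over the Kraus operators completes the proof.
\end{proof}

\section{Converse Bounds for Codes with Guaranteed Distortion}
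\label{sec:converse}

If $\eps=0$, the Kraus operators belonging to one message lie in $\cF_m$, and their ranges lie in a common subspace of dimension at most $ML$. We show that few linearly independent operators can have both properties, so that many messages are needed.

\subsection{Local Operators with Range in a Given Subspace}

\begin{theorem}
\label{thm:dimension}
For every $p>1$, all integers $n\geq0$ and $m$, and every subspace $V\subseteq B^n\otimes B'$,
\[
\dim\big(\cF_m\cap\cJ(V)\big)\ \leq\ d^{\,n}z^{-m}(\dim V)^p .
\]
\end{theorem}

The commutative analogue asks for the dimension of the space of low-degree polynomials on the Boolean cube that are supported in a set of given size. Over the binary field this is Wei's determination of the generalized Hamming weights of Reed--Muller codes \cite{Wei91}; see \cite{GGHNY24} for general grids. The proof below is modelled on the leading-term arguments that are standard in that subject.

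\begin{proof}
We use induction on $n$. For $n=0$ the left side is $\dim V$ if $m\leq0$ and is zero otherwise, so the bound holds.

Let $n\geq1$, and fix an ordering $\ket{1},\dots,\ket{d}$ of the standard basis, the same for $A_1$ and $B_1$. Define
\[
V^{(a)}:=\{\psi\in V:\ \bra{b}_{B_1}\psi=0\text{ for all }b<a\},\qquad V_a:=\bra{a}_{B_1}V^{(a)},\qquad v_a:=\dim V_a .
\]
Then $v_a=\dim V^{(a)}-\dim V^{(a+1)}$ and $\sum_av_a=\dim V$. Choose the ordering that minimizes $\sum_a a\,v_a$. We claim that $v_1\geq\dots\geq v_d$.

To see this, exchange $\ket{a}$ and $\ket{a+1}$, and mark the new quantities with a tilde. Among the spaces $V^{(b)}$, only $V^{(a+1)}$ changes. Minimality therefore gives $v_{a+1}\leq\tilde v_{a+1}$. The spaces $V^{(a+1)}$ and $\tilde V^{(a+1)}$ lie in $V^{(a)}$ and intersect in $V^{(a+2)}$, so $v_{a+1}+\tilde v_{a+1}\leq v_a+v_{a+1}$. Hence $v_{a+1}\leq\tilde v_{a+1}\leq v_a$, as claimed.

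Now write $X\in\cF_m\cap\cJ(V)$ in blocks as $X=\sum_{a,b}\op{a}{b}\otimes X_{ab}$, with $X_{ab}\in\cL_{n-1}$. The condition $X\in\cF_m$ implies that, in $\cL_{n-1}$,
\begin{equation}
X_{dd}\in\cF_{m-1},\qquad X_{ab}-\delta_{ab}X_{dd}\in\cF_m\quad\text{for all }a,b.
\label{eq:blocks}
\end{equation}
List the blocks column by column, starting with column $d$ and reading each column from top to bottom. Suppose that all blocks before $X_{ab}$ vanish. Then $X$ maps $\ket{b}\otimes A^{n-1}$ into $V^{(a)}$, so $X_{ab}\in\cJ(V_a)$. Since $X_{dd}$ is the first diagonal block in the list, \eqref{eq:blocks} shows that $X_{ab}\in\cF_m$, except that $X_{dd}$ is only known to lie in $\cF_{m-1}$. We conclude that
\begin{align*}
\dim\big(\cF_m\cap\cJ(V)\big)
&\leq\dim\big(\cF_{m-1}\cap\cJ(V_d)\big)+\sum_{(a,b)\neq(d,d)}\dim\big(\cF_m\cap\cJ(V_a)\big)\\
&\leq d^{\,n-1}z^{-m}\Big(d\sum_av_a^p+(z-1)v_d^p\Big)\\
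&=d^{\,n}z^{-m}\Big(\sum_{a<d}v_a^p+y\,v_d^p\Big)\\
&\leq d^{\,n}z^{-m}(\dim V)^p .
\end{align*}
The first inequality applies the rank--nullity theorem to each block in turn. The second is the induction hypothesis, and the last is Lemma~\ref{lem:numbers}.
\end{proof}

\begin{corollary}
\label{cor:rank}
A nonzero $k$-local operator on $(\bC^d)^{\otimes n}$ has rank at least $d^{\,n-k}$.
\end{corollary}

\begin{proof}
Taking $V$ to be its range gives $1\leq d^{\,n}z^{-(n-k)}(\dim V)^p$. Take $p$th roots and let $p\to\infty$, noting that $z^{1/p}\to d$.
\end{proof}

The operator $\op{1}{1}^{\otimes k}\otimes I$ attains this bound. For Hermitian operators on qubits, Montanaro and Osborne \cite[Corollary~52]{MO10} obtained the bound $2^{n-(2\log e)k}$ from hypercontractivity and conjectured that its constant can be improved. We need the full Theorem~\ref{thm:dimension}, since a bound on ranks says nothing about the number of messages.

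\subsection{A Finite Blocklength Converse Bound}

\begin{proposition}
\label{prop:converse}
Every $(n,K,M,L)$ code that guarantees distortion $D$ satisfies
\[
\log(KM^2)\ \geq\ G\big(\min\{n,\log_d(ML)\},\,m\big).
\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:normal} and put $Y_{kj}:=U_k\sqrt{\sigma}X_{kj}$. Since $\beta=0$, each $Y_{kj}$ lies in $\cF_m\cap\cJ(\operatorname{ran}U_k)$. The operators $X_{kj}$ together span a space of dimension $d^{\,n}\dim T$, and multiplication by $U_k\sqrt{\sigma}$ is injective. Theorem~\ref{thm:dimension} gives $d^{\,n}\dim T\leq Nd^{\,n}z^{-m}(\dim T)^p$, and so
\begin{equation}
z^m\leq N(ML)^{p-1}.
\label{eq:limited}
\end{equation}

For $ML>d^{\,n}$ we use a version of the entanglement-assisted converse of \cite{DRRW13}, which we derive for arbitrary $\beta$. By \eqref{eq:normal}, $\sum_{k,j}\|Y_{kj}\|_2^2=d^{\,n}$ and $\sum_j|Y_{kj})(Y_{kj}|\leq U_k\sigma U_k^\dagger\otimes I$, where the last factor acts on the column index. Apply \eqref{eq:chernoff} with $\zeta_i=I/\sqrt d$, for which $\Pi^\zeta=I-\Theta$. The trace of $I+(z-1)|\zeta_i)(\zeta_i|$ over the column index is $(d+(z-1)/d)I=d^{\,p}I$. Hence
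\begin{equation}
d^{\,n}-\beta=\sum_{k,j}\|(I-\Theta)Y_{kj}\|_2^2\leq Nz^{-m}d^{\,np}.
\label{eq:unlimited}
\end{equation}
For $\beta=0$, \eqref{eq:limited} and \eqref{eq:unlimited} give $z^m\leq N\min\{ML,d^{\,n}\}^{p-1}$. Take logarithms, use \eqref{eq:pyz}, and optimize over $z$.
\end{proof}

\section{Achievability via Partial Teleportation}
\label{sec:achieve}

Our codes discard $n-s$ systems and apply a variant of the teleportation method to the other $s$. In \cite{DRRW13}, the classical message is converted to qubits by super-dense coding, which consumes additional ebits. We avoid this cost by choosing the covering code to be the Pauli group of a subsystem. The same symplectic decomposition underlies entanglement-assisted error correction \cite{BDH06}.

\subsection{Symplectic Covering Codes}

Write $\bC^d$ as a tensor product of systems of prime dimension, and let $q_1,\dots,q_r$ be the distinct primes dividing $d$. The products of generalized Pauli operators on $(\bC^d)^{\otimes s}$ form an orthogonal basis of unitaries $W_x$. Their labels form an abelian group $\cP=\cP_1\oplus\dots\oplus\cP_r$ of order $d^{2s}$, and $W_xW_{x'}$ equals $W_{x+x'}$ up to a phase. Each $\cP_j$ is a vector space over $\mathbb{F}_{q_j}$, with a symplectic form that records the commutation phases.

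Call a subgroup $\cC=\cC_1\oplus\dots\oplus\cC_r$ \emph{nondegenerate} if the form is nondegenerate on each $\cC_j$. Let $\cB\subseteq\cP$ be the set of labels $x$ for which $W_x$ is the identity on at least $m$ of the $s$ systems.

\begin{lemma}
\label{lem:cover}
For $1\leq m\leq s$ there is a nondegenerate subgroup $\cC$ with $\cC+\cB=\cP$ and $\log|\cC|\leq G(s,m)+c_d\log(s+1)$, where $c_d$ depends only on $d$.
\end{lemma}

\begin{proof}
We adapt the classical construction of linear covering codes \cite{Coh83,DP86}. The standard lower bound on a binomial probability gives $|\cB|/|\cP|\geq2^{-G(s,m)}/(s+1)$. Under permutations of the $s$ systems, $\cB$ splits into at most $(s+1)^{d^2}$ orbits. Let $\cO$ be the largest one.

Fix the components in $\cP_1,\dots,\cP_{j-1}$ of an element of $\cO$. By transitivity, the number $t_j$ of possible components in $\cP_j$ does not depend on the values fixed. Thus $|\cO|=t_1\cdots t_r$. Independently for each $j$, let $\cC_j$ be a uniformly random nondegenerate subspace of the least even dimension for which $|\cC_j|t_j\geq2r|\cP_j|$. If there is no such dimension, let $\cC_j=\cP_j$. In both cases $|\cC_j|\leq2rq_j^2|\cP_j|/t_j$, so that $|\cC|\leq(2r)^rd^2|\cP|/|\cO|$.

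Let $x=(x_1,\dots,x_r)$ be uniform in $\cP$. The coset $x_j+\cC_j$ contains a given point with probability $\pi_j:=|\cC_j|/|\cP_j|$. The symplectic group is transitive on nonzero vectors, so the coset contains two given distinct points with probability $\pi_j(|\cC_j|-1)/(|\cP_j|-1)\leq\pi_j^2$. By Chebyshev's inequality, it misses a given set of size $t_j$ with probability at most $1/(2r)$. (If $\cC_j=\cP_j$, it never misses.) Choosing components one after another, we find an element of $\cO$ in $x+\cC$ with probability at least $1/2$. For some choice of $\cC$, the uncovered set $\cU:=\cP\setminus(\cC+\cB)$ therefore has density $u\leq1/2$.

By averaging, there is an $x$ for which $\cU\cap(\cU+x)$ has density at most $u^2$. For each $j$ with $x_j\notin\cC_j$, adjoin to $\cC_j$ the component of $x_j$ in the symplectic complement $\cC_j^\perp$, together with a vector of $\cC_j^\perp$ that pairs nontrivially with it. The new subgroup is nondegenerate, contains $x$, and is larger by a factor of at most $d^2$. Its uncovered set has density at most $u^2$. After $k$ such steps with $2^k>2s\log d$, nothing is uncovered.
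\end{proof}

\subsection{The Protocol}

\begin{proposition}
\label{prop:achieve}
Let $s$ be an integer with $m\leq s\leq n$, and let $1\leq M_0\leq d^s$. There is an $(n,K,M,L)$ code, using a maximally entangled state, that guarantees distortion $D$ and satisfies
\[
M_0/d<M\leq M_0,\qquad ML=d^s,\qquad \log(KM^2)\leq\max\{2\log M,\ G(s,m)+c_d\log(n+1)\}.
\]
\end{proposition}

\begin{proof}
Take $\cC$ from Lemma~\ref{lem:cover}. The operators $W_c$ with $c\in\cC$ span a $*$-algebra with trivial center. Hence $(\bC^d)^{\otimes s}=\cH_1\otimes\cH_2$, where this algebra is the full matrix algebra of $\cH_1$, and $d_1:=\dim\cH_1=|\cC|^{1/2}$. The operators $W_x$ with $x\in\cC^\perp$ commute with this algebra, and there are $(\dim\cH_2)^2$ of them. They form an orthogonal unitary basis on $\cH_2$, which defines a Bell measurement \cite{Wer01}. The protocol is as follows.
\begin{enumerate}
\item Alice discards the last $n-s$ systems, and Bob replaces them by a fixed state.
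\item Alice performs the Bell measurement on $\cH_2$ and her half of a maximally entangled state of the same dimension. This transfers $\cH_2$ to Bob with an error $W_x$, where she knows $x\in\cC^\perp$.
\item She chooses $c\in\cC$ with $c+x\in\cB$, applies $W_c$ to $\cH_1$, and sends $\cH_1$ to Bob.
\end{enumerate}
Bob obtains the first $s$ systems with the error $W_{c+x}$. All Kraus operators of the code thus lie in $\cF_m$, and $\eps=0$.

To obtain other values of $M$, list the prime factors of $d_1$ followed by those of $d^s/d_1$. Let $M$ be the largest partial product of this list, possibly empty, that is at most $M_0$. Then $M>M_0/d$. If $M$ divides $d_1$, Alice sends a factor of $\cH_1$ of dimension $M$ and teleports the remainder, so that $KM^2=|\cC|$. Otherwise $d_1$ divides $M$. She then prepares a factor of Schmidt rank $M/d_1$ of the entangled state herself and sends Bob's half along with $\cH_1$, so that $K=1$. In both cases $L=d^s/M$.
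\end{proof}

\section{Guaranteed-Distortion Coding Theorem}
\label{sec:theorem}

The bounds of the last two sections determine the rate region.

\begin{theorem}
\label{thm:region}
Consider a memoryless source of rank $d\geq2$, the entanglement fidelity distortion observable $\overline{\Delta}$, and $0\leq D<1$. For $C,Q,E\geq0$, there is a sequence of codes with rates $(C,Q,E)$ that guarantee distortion $D$ if and only if
\begin{equation}
C+2Q\ \geq\ G(s_0,1-D),\qquad s_0:=\min\Big\{1,\frac{Q+E}{\log d}\Big\}.
\label{eq:region}
\end{equation}
In particular, $Q+E\geq(1-D)\log d$ is necessary.
\end{theorem}

\begin{proof}
For necessity, fix $z$ in the bound of Proposition~\ref{prop:converse}, divide by $n$, let $n\to\infty$, and then optimize over $z$.

Conversely, \eqref{eq:region} implies $s_0\geq1-D$. Apply Proposition~\ref{prop:achieve} with $s=\lceil ns_0\rceil$ and $M_0=\min\{2^{nQ},d^s\}$. The qubit rate tends to $Q':=\min\{Q,s_0\log d\}$, and the ebit rate tends to $s_0\log d-Q'\leq E$. The classical rate is at most $\max\{0,G(s_0,1-D)-2Q'\}$. This is at most $C$ if $Q'=Q$, and it is zero if $Q'=s_0\log d$.
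\end{proof}

\begin{corollary}
\label{cor:unassisted}
In the same setting, for every $n$ and $K$, the least $M$ for which an $(n,K,M,1)$ code guarantees distortion $D$ is $d^{\,n-\lfloor nD\rfloor}$.
\end{corollary}

\begin{proof}
The bound of Proposition~\ref{prop:converse} is infinite if $M<d^m$. Sending $m$ of the systems unchanged achieves $M=d^m$.
\end{proof}

\section{A Converse for Nonzero Excess-Distortion Probability}
\label{sec:robust}

A dimension count can be destroyed by an arbitrarily small perturbation. One might therefore suspect that the region \eqref{eq:region} grows as soon as any positive $\eps$ is allowed. The following theorem shows that it does not.

\begin{theorem}
\label{thm:exponent}
In the setting of Theorem~\ref{thm:region}, suppose that $(C,Q,E)$ violates \eqref{eq:region}. There is a constant $c<\infty$, depending only on $\rho,D,C,Q,E$, such that every sequence of codes with these rates has excess-distortion probability $\eps_n\geq2^{-cn}$ for all sufficiently large $n$.
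\end{theorem}

We need a version of Theorem~\ref{thm:dimension} for operators that are only exponentially close to $\cF_m$. For this purpose we replace the choice of orderings by one random product transformation, whose condition number is bounded on each system. The model is the theorem that generic initial ideals are Borel-fixed \cite{Gal74,BS87}: after a generic change of basis, the leading terms of a subspace are arranged monotonically. Lemma~\ref{lem:moment} is a quantitative substitute for that statement.

\subsection{Random Product Transformations}

For $\tau>0$ and $t\geq1$, let
\begin{equation}
g:=g_1\otimes\dots\otimes g_n\otimes I_{B'},\qquad g_i:=e^{u_i}\Lambda O_i,\qquad\Lambda:=\operatorname{diag}(t^{-1},\dots,t^{-d}).
\label{eq:g}
\end{equation}
Here the $O_i$ are Haar-random unitaries, the $u_i$ are diagonal matrices with entries $u_{ia}$ uniform in $[0,\tau]$, and all these variables are independent. Let $P_{gV}$ be the orthogonal projector onto $gV$. For a string $x$ over $[d]$ of length at most $n$, put
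\[
v_x:=\tr\{(\op{x}{x}\otimes I)P_{gV}\},
\]
where $\op{x}{x}$ acts on the first systems of $B^n$. Let $\nu(x)$ be the number of letters of $x$ equal to $d$.

\begin{lemma}
\label{lem:moment}
For all $p>1$ and $\alpha,\tau>0$, there is $t=t(d,p,\alpha,\tau)$ such that, for all $n$, $B'$, and $V$,
\[
\bE\sum_{x\in[d]^n}y^{\nu(x)}v_x^p\ \leq\ (1+\alpha)^n(\dim V)^p .
\]
\end{lemma}

\begin{proof}
Fix a string $x$ of length $i-1$. Abbreviate $v:=v_x$ and $v_a:=v_{xa}$, so that $v=\sum_av_a$. It suffices to prove
\begin{equation}
\bE\Big[\sum_{a<d}v_a^p+y\,v_d^p\Big]\leq(1+\alpha)\,\bE\,v^p.
\label{eq:onestep}
\end{equation}
Indeed, we can then multiply by $y^{\nu(x)}$, sum over $x$, and iterate from the empty string, for which $v_x=\dim V$.

Let $J\geq2$ be an integer, and assume that $\eta:=Je^\tau/t\leq1$. Fix $a<d$. For $l=0,\dots,J-1$, let $S_l$ be the rotation by the angle $l\pi/J$ in the plane of $\ket{a}$ and $\ket{a+1}$. A superscript $(l)$ indicates that $O_i$ has been replaced by $S_lO_i$. This replacement does not change the distribution of $g$.

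For $l'\neq l$, we have $g^{(l')}=Zg^{(l)}$, where $Z:=(e^{u_i}\Lambda)S_{l'}S_l^{-1}(e^{u_i}\Lambda)^{-1}$ acts on $B_i$. The $(a,a+1)$ entry of $Z$ has modulus at least $te^{-\tau}\sin(\pi/J)\geq2/\eta$. The rest of $Z$ consists of its diagonal and its $(a+1,a)$ entry, and has norm at most $2$. A multiple $\tilde Z$ of $Z$ therefore satisfies $\|\tilde Z-\op{a}{a+1}\|_\infty\leq\eta$. By comparing supports and norms,
\[
\tilde ZP_{g^{(l)}V}\tilde Z^\dagger\leq(1+\eta)^2P_{g^{(l')}V}.
\]
Take the trace against $\op{xa}{xa}\otimes I$ and use the triangle inequality for $\|\cdot\|_2$. This gives
\[
(1+\eta)\sqrt{v_a^{(l')}}\ \geq\ \sqrt{v_{a+1}^{(l)}}-\eta\sqrt{v^{(l)}} .
\]
Since $v_{a+1}\leq v$, we obtain $\sqrt{v_a^{(l')}}\geq\sqrt{v_{a+1}^{(l)}}-2\eta\sqrt{v^{(l)}}$, and hence
\begin{equation}
v_a^{(l')}\geq b^{(l)}\quad\text{for all }l'\neq l,\qquad\text{where }b:=(v_{a+1}-4\eta v)_+ .
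\label{eq:compare}
\end{equation}

Let $l_*$ maximize $b^{(l)}$. For every $l\neq l_*$, \eqref{eq:compare} gives $b^{(l)}\leq b^{(l_*)}\leq v_a^{(l)}\leq v^{(l)}$. Consequently,
\[
\sum_l\big(b^{(l)}-v_a^{(l)}\big)_+^p\ \leq\ \big(b^{(l_*)}\big)^p\ \leq\ \frac1{J-1}\sum_l\big(v^{(l)}\big)^p .
\]
Taking expectations yields $\bE(b-v_a)_+^p\leq\bE\,v^p/(J-1)$. Therefore
\[
\|(v_{a+1}-v_a)_+\|_{L^p}\leq\eta'\|v\|_{L^p},\qquad\eta':=4\eta+(J-1)^{-1/p}.
\]

Finally, put $v_*:=\min_av_a$, so that $0\leq v_d-v_*\leq\sum_{a<d}(v_{a+1}-v_a)_+$. Lemma~\ref{lem:numbers} applies to $(v_1,\dots,v_{d-1},v_*)$. By Minkowski's inequality, the $p$th root of the left side of \eqref{eq:onestep} is then at most $(1+y^{1/p}d\eta')\|v\|_{L^p}$. Choosing first $J$ and then $t$ large proves \eqref{eq:onestep}.
\end{proof}

\subsection{A Robust Dimension Bound}

\begin{theorem}
\label{thm:robust}
For all $p>1$ and $\delta>0$, there is $\kappa=\kappa(d,p,\delta)>0$ such that the following holds for all $n\geq1$, $m$, $B'$, and $V$. If $\cW\subseteq\cJ(V)$ is a subspace with $\|\Theta X\|_2\leq2^{-\kappa n}\|X\|_2$ for every $X\in\cW$, then
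\[
\dim\cW\ \leq\ 4^{p+3}\,2^{\delta n}\,d^{\,n}z^{-m}(\dim V)^p .
\]
\end{theorem}

\begin{proof}
Choose $\alpha\in(0,1/2)$ so small that
\begin{equation}
p\big(h_2(\alpha)+\alpha\log d\big)+\alpha\log y+2\log(1+\alpha)\leq\delta .
\label{eq:alpha}
\end{equation}
Put $\tau:=2d/\alpha$, take $t$ from Lemma~\ref{lem:moment}, and choose $\theta\in(0,1)$ with $(z-1)\sqrt d\,e^\tau\theta\leq\alpha$. With $g$ as in \eqref{eq:g}, define an invertible map on $\cL_n$ by
\[
\Gamma(X):=gX(h_1\otimes\dots\otimes h_n),\qquad h_i:=(\Lambda O_i)^{-1}\operatorname{diag}(\theta,\dots,\theta,1).
\]
Its condition number is at most $(e^\tau t^{2d}/\theta)^n$, and we set $\kappa:=\log(8e^\tau t^{2d}/\theta)$.

Assume that $w:=\dim\cW>0$, and let $P$ be the orthogonal projector onto $\Gamma(\cW)$. Since $\Gamma(\cW)\subseteq\cJ(gV)$, we have $P\leq P_{gV}\otimes I$, the last factor again acting on the column index. For $x\in[d]^n$, let $\Pi_x$ be the projector $X\mapsto(\op{x}{x}\otimes I_{B'})X$. Then
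\begin{equation}
\|P\Pi_xP\|_\infty=\|\Pi_xP\Pi_x\|_\infty\leq v_x .
\label{eq:rownorm}
\end{equation}
Call two strings \emph{near} if their Hamming distance is at most $\alpha n$. Each string is near at most $b_n:=2^{nh_2(\alpha)}d^{\,\alpha n}$ strings. Let $\cS$ be the set of strings that are near some $x'$ with $v_{x'}\geq1/(4b_n)$, and put $\Pi_\cS:=\sum_{x\in\cS}\Pi_x$. We estimate $\bE\tr\{\Pi_\cS P\}$ from both sides.

\smallskip
\emph{Lower bound.} Here the random weights $u_{ia}$ break ties, much as in the isolation lemma \cite{MVV87}. The numbers
\[
\mu(x,x'):=\tr\{\Pi_xP\Pi_{x'}P\}/w
\]
form a probability distribution with first marginal $\tr\{\Pi_xP\}/w$. Let $\Pi_{ia}:=\sum_{x:x_i=a}\Pi_x$. As $u_{ia}$ varies, $\Gamma(\cW)$ is the image of a fixed subspace under $\exp(u_{ia}\Pi_{ia})$. Thus $\partial P/\partial u_{ia}=(I-P)\Pi_{ia}P+P\Pi_{ia}(I-P)$, and
\[
\frac{\partial}{\partial u_{ia}}\tr\{\Pi_{ia}P\}=2\tr\{\Pi_{ia}P(I-\Pi_{ia})P\}=2w\,\mu(x_i=a,\ x_i'\neq a).
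\]
Since $\tr\{\Pi_{ia}P\}\in[0,w]$, integration over $u_{ia}\in[0,\tau]$ gives $\bE\,\mu(x_i=a,x_i'\neq a)\leq1/(2\tau)$. The expected Hamming distance is then at most $nd/(2\tau)=\alpha n/4$. By Markov's inequality, the pairs that are not near have expected mass at most $1/4$.

By \eqref{eq:rownorm}, $\mu(x,x')\leq v_{x'}\tr\{\Pi_xP\}/w$. The near pairs with $v_{x'}<1/(4b_n)$ therefore have mass at most $1/4$. In every remaining pair we have $x\in\cS$, so
\begin{equation}
\bE\tr\{\Pi_\cS P\}\geq w/2 .
\label{eq:lower}
\end{equation}

\smallskip
\emph{Upper bound.} The projector onto $\Gamma(\cF_m)$ is $\Pi^\zeta$, where $\zeta_i$ is the normalization of $g_ih_i=e^{u_i}\operatorname{diag}(\theta,\dots,\theta,1)$. The sine of the angle between $\zeta_i$ and $\xi:=\op{d}{d}$ is at most $\sqrt d\,e^\tau\theta$. By \eqref{eq:chernoff} and the choice of $\theta$,
\[
\Pi^\zeta\ \leq\ \Omega:=(1+\alpha)^nz^{-m}\big(I+(z-1)|\xi)(\xi|\big)^{\otimes n}\otimes I_{B'} .
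\]
The operator $\Omega$ is diagonal in the basis of matrix units, so it commutes with $\Pi_\cS$. Let $\Xi$ be its spectral projector for the eigenvalues that are at most $1/64$. Then $\|\Xi\Pi^\zeta\|_\infty\leq1/8$ and $I-\Xi\leq64\,\Omega$.

By the hypothesis and the choice of $\kappa$, every unit vector of $\Gamma(\cW)$ lies within distance $1/8$ of $\Gamma(\cF_m)$. Hence $\|\Xi P\|_\infty\leq1/4$, and
\begin{align}
\tr\{\Pi_\cS P\}&\leq\tr\{\Xi P\}+\tr\{\Pi_\cS(I-\Xi)P\}\nonumber\\
&\leq\frac w{16}+64\tr\{\Pi_\cS\Omega\,(P_{gV}\otimes I)\}\nonumber\\
&=\frac w{16}+64(1+\alpha)^nd^{\,n}z^{-m}\sum_{x\in\cS}y^{\nu(x)}v_x .
\label{eq:upper}
\end{align}
The equality holds because the sum over the $i$th column index contributes $d+z-1=dy$ if $x_i=d$, and $d$ otherwise.

For $x\in\cS$, let $x'$ maximize $v_{x'}$ among the strings near $x$. Then $v_x\leq v_{x'}\leq(4b_n)^{p-1}v_{x'}^p$ and $\nu(x)\leq\nu(x')+\alpha n$. Each $x'$ is chosen at most $b_n$ times. Lemma~\ref{lem:moment} now gives
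\[
\bE\sum_{x\in\cS}y^{\nu(x)}v_x\leq4^{p-1}b_n^p\,y^{\alpha n}(1+\alpha)^n(\dim V)^p .
\]
Together with \eqref{eq:alpha}, \eqref{eq:lower}, and \eqref{eq:upper}, this shows that $7w/16\leq4^{p+2}\,2^{\delta n}d^{\,n}z^{-m}(\dim V)^p$.
\end{proof}

\subsection{Proof of the Exponential Lower Bound}

It remains to extract a suitable subspace $\cW$ from a code. Some care is needed because the Schmidt coefficients of the shared state may be arbitrarily small.

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
Since \eqref{eq:region} fails, we can fix $p>1$ such that
\begin{equation}
3\delta:=(1-D)\log z-(p-1)s_0\log d-C-2Q>0 .
\label{eq:gap}
\end{equation}
By Lemma~\ref{lem:normal}, it suffices to show that $\beta\geq2^{-O(n)}$. If $s_0=1$, then \eqref{eq:unlimited} and \eqref{eq:gap} give $\beta\geq d^{\,n}/2$ for large $n$. So suppose that $s_0<1$, in which case $\dim T\leq d^{\,n}$ for large $n$.

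Take $\kappa$ from Theorem~\ref{thm:robust}, and define
\[
\eta:=2^{-\kappa n},\qquad J:=\Big\lceil\frac{\log d}{\delta}\Big\rceil,\qquad\theta_i:=d^{-n}\Big(\frac{\eta^2}{8d^{2n}}\Big)^i\quad(0\leq i\leq J).
\]
Let $P_i$ be the spectral projector of $\sigma$ for the eigenvalues that are at least $\theta_i$, and let $\ell_i$ be its rank. Since $1\leq\ell_0\leq\dots\leq\ell_J\leq d^{\,n}$, there is an $i<J$ with $\ell_{i+1}\leq2^{\delta n}\ell_i$.

Suppose that $\beta\leq\eta^2\theta_J/8$, and put $Z_k:=U_k\sqrt{\sigma}P_{i+1}$. By \eqref{eq:normal},
\[
\sum_{k,j}\|\Theta(Z_kX_{kj})\|_2^2\leq2\beta+2d^{\,n}\tr\{\sigma(I-P_{i+1})\}\leq2\beta+2d^{2n}\theta_{i+1}\leq\eta^2\theta_i/2 .
\]
On the space of maps $A^n\to T$, consider the Hermitian forms
\[
H_k(X):=\|P_iX\|_2^2-\frac{\|\Theta(Z_kX)\|_2^2}{\eta^2\theta_i}.
\]
They satisfy $\sum_{k,j}H_k(X_{kj})\geq d^{\,n}\ell_i-1/2\geq d^{\,n}\ell_i/2$. The eigenvalues of $H_k$ are at most one, and $\sum_j|X_{kj})(X_{kj}|\leq I$. Hence $\sum_jH_k(X_{kj})$ is at most the number of positive eigenvalues of $H_k$. It follows that some $H_k$ is positive definite on a subspace of dimension at least $d^{\,n}\ell_i/(2N)$.

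Every nonzero $X$ in this subspace satisfies
\[
\|\Theta(Z_kX)\|_2^2<\eta^2\theta_i\|P_iX\|_2^2\leq\eta^2\|Z_kX\|_2^2 .
\]
The map $X\mapsto Z_kX$ is therefore injective there, and its image satisfies the hypothesis of Theorem~\ref{thm:robust} with $V=\operatorname{ran}Z_k$. We obtain
\[
\frac{d^{\,n}\ell_i}{2N}\leq4^{p+3}\,2^{\delta n}d^{\,n}z^{-m}\ell_{i+1}^p\leq4^{p+3}\,2^{2\delta n}d^{\,n}z^{-m}\ell_i\,(ML)^{p-1}.
\]
Thus $z^m\leq2\cdot4^{p+3}\,2^{2\delta n}KM^2(ML)^{p-1}$, which contradicts \eqref{eq:gap} for large $n$. We conclude that $\beta>\eta^2\theta_J/8$. This is $2^{-O(n)}$ because $\kappa$ and $J$ do not depend on $n$.
\end{proof}

Exponential decay does occur outside the region, so the order of this lower bound cannot be improved in general.

\begin{corollary}
\label{cor:gap}
In the setting of Theorem~\ref{thm:region}, let $D>0$ and
\[
\max\Big\{0,\ 1-\frac{d^2D}{d^2-1}\Big\}<\frac{Q}{\log d}<1-D .
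\]
There are constants $c,c'>0$ such that, for large $n$, the least excess-distortion probability of an $(n,1,M,1)$ code with $M\leq2^{nQ}$ lies between $2^{-cn}$ and $2^{-c'n}$.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:exponent}. For the upper bound, Alice sends $\lfloor nQ/\log d\rfloor$ systems unchanged, and Bob replaces each of the others by a leading eigenvector of $\rho$. The replaced systems pass the test $\op{\varphi}{\varphi}$ independently, each with probability $\|\rho\|_\infty^2\geq d^{-2}$. Since $(1-Q/\log d)(1-d^{-2})<D$, Hoeffding's inequality \cite{H63} applies.
\end{proof}

In particular, for $0<D<1$ the unassisted guaranteed rate $(1-D)\log d$ is strictly larger than the supremum of the ordinary unassisted rates over all sources of rank $d$. The classical rule that a guarantee costs only the rate of the hardest source fails for quantum data.

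\section{Results for the Isotropic Qubit Source}
\label{sec:qubit}

Let $\rho=I/2$ and $0<D\leq3/4$, and put $s_0=\min\{1,Q+E\}$. Theorem~\ref{thm:region} says that distortion $D$ can be guaranteed exactly when $s_0\geq1-D$ and
\[
C+2Q\ \geq\ s_0\big[\,2-h_2(D_0)-D_0\log3\,\big],\qquad D_0:=1-\frac{1-D}{s_0}.
\]
At $s_0=1$, the right side is the communication rate of the teleportation method in \cite{DRRW13}. It is strictly decreasing in $s_0$ on $[1-D,1]$. A guarantee at that communication rate therefore requires $Q+E\geq1$. With classical communication alone, every ebit that the teleportation method uses is thus needed, to first order.

At $D=3/4$, where the mean distortion constraint costs nothing, a guarantee with sublinear communication costs a full ebit per qubit. Without entanglement it costs $1/4$ of a qubit per qubit.

\begin{remark}
\upshape
The Schmidt rank in our converse cannot be replaced by the entropy of entanglement. Let $0<D'<D\leq1/2$, and let $X$ be the orthogonal projection onto $\cF_m$ of $(\sqrt{1-D'}\,I+\sqrt{D'}\,\sigma_Z)^{\otimes n}$. Ordinary teleportation through the normalization of $(I\otimes X)\ket{\varphi}^{\otimes n}$ has Kraus operators proportional to $W_x^\dagger XW_x\in\cF_m$, so it guarantees distortion $D$. The projection removes only a binomial tail. By the Fannes inequality, the entropy of entanglement per qubit tends to $h_2\big(\frac12+\sqrt{D'(1-D')}\big)$, the Devetak--Berger function \cite{DB02}. This is at most $1-2D'$, and hence less than $1-D$ when $D'>D/2$. Nevertheless, Corollary~\ref{cor:rank} shows that preparing the shared state exactly takes at least $n(1-D)$ ebits.
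\end{remark}

\section{Conclusion}

We have determined the bits, qubits, and ebits needed to guarantee a given entanglement fidelity distortion for a memoryless source of finite rank. An optimal code discards some of the systems and applies a symplectic covering code to the rest. Without entanglement, discarding is all that can be done. The same region governs codes whose excess-distortion probability decays faster than exponentially.

Several questions remain. The constant in Theorem~\ref{thm:exponent} is not optimized, and it would be interesting to find the true error exponent, even for the isotropic qubit source with free classical communication. Our converse covers one-way protocols, and we do not know whether interaction enlarges the region. Finally, the classical Hamming distortion observable admits unassisted covering codes and the entanglement fidelity observable does not. A criterion that decides this for a general distortion observable would be valuable.

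\begin{thebibliography}{99}

\bibitem{KKL22} Z.~Baghali Khanian, K.~Kuroiwa, and D.~Leung. Rate-distortion theory for mixed states. 2022. arXiv:2208.11698.

\bibitem{B00} H.~Barnum. Quantum rate-distortion coding. \emph{Physical Review A}, 62:042309, 2000.

\bibitem{BS87} D.~Bayer and M.~Stillman. A theorem on refining division orders by the reverse lexicographic order. \emph{Duke Mathematical Journal}, 55:321--328, 1987.

\bibitem{BBC93} C.~H. Bennett, G.~Brassard, C.~Cr\'epeau, R.~Jozsa, A.~Peres, and W.~K. Wootters. Teleporting an unknown quantum state via dual classical and Einstein-Podolsky-Rosen channels. \emph{Physical Review Letters}, 70:1895--1899, 1993.

\bibitem{Ber71} T.~Berger. \emph{Rate Distortion Theory}. Prentice-Hall, 1971.

\bibitem{BDH06} T.~Brun, I.~Devetak, and M.-H. Hsieh. Correcting quantum errors with entanglement. \emph{Science}, 314:436--439, 2006.

\bibitem{Coh83} G.~Cohen. A nonconstructive upper bound on covering radius. \emph{IEEE Transactions on Information Theory}, 29:352--353, 1983.

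\bibitem{CK11} I.~Csisz\'ar and J.~K\"orner. \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}. Cambridge University Press, second edition, 2011.

\bibitem{DHW13} N.~Datta, M.-H. Hsieh, and M.~M. Wilde. Quantum rate distortion, reverse Shannon theorems, and source-channel separation. \emph{IEEE Transactions on Information Theory}, 59:615--630, 2013.

\bibitem{DRRW13} N.~Datta, J.~M. Renes, R.~Renner, and M.~M. Wilde. One-shot lossy quantum data compression. 2013. arXiv:1304.2336.

\bibitem{DP86} P.~Delsarte and P.~Piret. Do most binary linear codes achieve the Goblick bound on the covering radius? \emph{IEEE Transactions on Information Theory}, 32:826--828, 1986.

\bibitem{DB02} I.~Devetak and T.~Berger. Quantum rate-distortion theory for memoryless sources. \emph{IEEE Transactions on Information Theory}, 48:1580--1589, 2002.

\bibitem{F26} K.~Fang. Entanglement cost of quantum depolarization. 2026. arXiv:2610.00187.

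\bibitem{Gal74} A.~Galligo. \`A propos du th\'eor\`eme de pr\'eparation de Weierstrass. In \emph{Fonctions de plusieurs variables complexes}, Lecture Notes in Mathematics 409. Springer, 1974.

\bibitem{GGHNY24} A.~Golovnev, Z.~Guo, P.~Hatami, S.~Nagargoje, and C.~Yan. Hilbert functions and low-degree randomness extractors. ECCC report TR24-092, 2024.

\bibitem{H63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{KV12} V.~Kostina and S.~Verd\'u. Fixed-length lossy compression in the finite blocklength regime. \emph{IEEE Transactions on Information Theory}, 58:3309--3338, 2012.

\bibitem{M74} K.~Marton. Error exponent for source coding with a fidelity criterion. \emph{IEEE Transactions on Information Theory}, 20:197--199, 1974.

\bibitem{MO10} A.~Montanaro and T.~J. Osborne. Quantum boolean functions. \emph{Chicago Journal of Theoretical Computer Science}, 2010. arXiv:0810.2435.

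\bibitem{MVV87} K.~Mulmuley, U.~V. Vazirani, and V.~V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 7:105--113, 1987.

\bibitem{Wei91} V.~K. Wei. Generalized Hamming weights for linear codes. \emph{IEEE Transactions on Information Theory}, 37:1412--1418, 1991.

\bibitem{Wer01} R.~F. Werner. All teleportation and dense coding schemes. \emph{Journal of Physics A}, 34:7081--7094, 2001.

\bibitem{WDHW13} M.~M. Wilde, N.~Datta, M.-H. Hsieh, and A.~Winter. Quantum rate distortion coding with auxiliary resources. \emph{IEEE Transactions on Information Theory}, 59:6755--6773, 2013.

\end{thebibliography}

\end{document}
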